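\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,fullpage,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{A Weyl law for memory-dependent abstractions of almost every monotone mixture system}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

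\begin{abstract}
The $\ell$-memory abstraction of a stochastic system observed through $n$ cells is a Markov chain on $n^\ell$ words. We fix the system and the partition, let $\ell$ grow, and count the eigenvalues of this chain. We consider kernels that are finite mixtures with positive cell matrices, so that the true transfer operator has finite rank. To each such system we attach explicit radii $r_1\ge r_2\ge\dots\to0$, and we show that only $O(\ell^j)$ eigenvalues have modulus above a fixed $s>r_{j+1}$. For almost every monotone system in this class, the bound is attained at every level: for each $j\ge1$, $(1+o(1))\,\ell^j/j!$ spurious eigenvalues equidistribute on the circle of radius $r_j$. Spurious modes can also be slower than the system. There is a reversible chain with eight states, whose nontrivial eigenvalues have modulus below $0.71$, and whose abstractions on four cells have at least $(1/2-o(1))\ell^2$ eigenvalues of modulus above $0.99$. The lower bounds have an arithmetic source. One family of abstractions becomes exactly solvable modulo $2$, and plurisubharmonicity carries this information to the other systems.
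\end{abstract}

\section{Introduction}

Finite Markov chains are widely used as stand-ins for stochastic systems, both in formal verification and in molecular dynamics. They are built by partitioning the state space and recording transitions between cells. Since the sequence of visited cells is usually not Markov, Banse, Delimpaltadakis, Laurenti, Mazo and Jungers \cite{Banse} proposed to record the last $\ell$ cells. They identified the resulting matrix $\bP_\ell$ as a Galerkin approximation of a lifted transfer operator, and bounded its error under a spectral assumption on that operator.

The spectrum of $\bP_\ell$ itself has received less attention, although its eigenvalues are the decay rates of the abstraction. The matrix has $n^\ell$ eigenvalues, while the system may have a single nontrivial mode. Where do the others go as the memory grows? They might all tend to zero, or exponentially many might stay away from it. For the generic systems studied here, neither happens. The eigenvalues form infinitely many concentric rings, which carry about $\ell$, $\ell^2/2$, $\ell^3/6,\dots$ points.

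\paragraph{Contributions}
We work with finite mixture kernels that satisfy a positivity condition (Assumption~\ref{ass:mix}). The radii $r_j$ are defined in \eqref{eq:radii} from the two largest singular values of certain matrix products.
\begin{itemize}
\item For every such system, $O(\ell^j)$ eigenvalues have modulus above a fixed $s>r_{j+1}$ (Theorem~\ref{thm:upper}).
\item For almost every monotone system and every $j\geq1$, the circle of radius $r_j$ attracts $(1+o(1))\ell^j/j!$ eigenvalues, uniformly in angle (Theorem~\ref{thm:weyl}). The words ``almost every'' cannot be removed.
\item For almost every system, monotone or not, no single power of $\ell$ bounds the count for all $s>0$ (Corollary~\ref{cor:all}).
\item For a fixed reversible system, quadratically many spurious modes can be as slow as one wishes, while the true spectral gap stays large (Corollary~\ref{cor:rev}).
\end{itemize}

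\paragraph{Related work}
Without memory, the abstraction of a reversible system is never slower than the system. This variational principle underlies the theory of Markov state models \cite{Sarich,Noe}. Memory has been added to Galerkin schemes through delay embedding \cite{Thiede} and through the abstractions of \cite{Banse}. Neither work describes the eigenvalues that memory creates.

In ergodic theory, finite-rank approximations of a transfer operator are known, under suitable hypotheses, to recover its isolated eigenvalues outside a disc containing the essential spectrum \cite{BIS,BH,KL}. Those results concern a bounded number of eigenvalues. We study the region in which their number diverges.

The closest results we know concern linear prediction. For an analytic spectral density, the zeros of the prediction polynomial of order $\ell$ are bounded in number outside any circle larger than a critical one \cite{NT}, and they equidistribute on the critical circle along subsequences \cite{MS}. Fine asymptotics are given in \cite{MMS}. For a Gaussian process, the Markov approximation is an autoregression, and the Hermite expansion shows that its eigenvalues are the products of these zeros. This suggests the count $\ell^j/j!$. With finitely many cells, however, prediction is nonlinear, polynomials of bounded degree are not invariant, and the product structure is lost. We are not aware of an earlier counting law in this setting.

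Several of our tools are borrowed. Sorting a transfer operator into bands by Taylor degree is an idea used by Faure and Tsujii \cite{FT}. The ratio of the top two singular values governs filter stability \cite{AZ}, and complex extensions of the filter appear in \cite{HM}. Our lower bound adapts Herman's subharmonicity argument \cite{Herman}, with Cartan's estimate in several variables as in \cite{GS}. Its starting point, a reduction of $\bP_\ell$ modulo $2$, appears to be new.

\paragraph{Outline}
Section~\ref{sec:problem} describes the systems and the question. Section~\ref{sec:prelim} defines the radii and the filter. Section~\ref{sec:operators} states the estimates behind the main results, which are given in Section~\ref{sec:main}. Section~\ref{sec:example} presents the reversible example, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

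\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $|w|$ for the length of a word $w$, and $\mathbf 1$ for a vector of ones. Eigenvalues are counted with algebraic multiplicity. The spectral radius is $\spr$, and $\sigma_1\ge\sigma_2$ are the two largest singular values. The $D$-th exterior power is $\Lambda^D$, so $\spr(\Lambda^DP)$ is the product of the $D$ largest moduli of eigenvalues of $P$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on the memory or on a word.

\section{Problem formulation}\label{sec:problem}

\subsection{System description}

Let $A_1,\dots,A_n$, with $n\ge2$, be a measurable partition of a state space $E$. The state evolves by $x_{k+1}\sim\tau(\cdot\,|\,x_k)$, and the output is $y_k=a$ when $x_k\in A_a$.

\begin{assumption}[Positive mixture]\label{ass:mix}
For some $m\ge2$, there are probability measures $\nu_1,\dots,\nu_m$ and measurable functions $\omega_1,\dots,\omega_m\ge0$ with sum $1$ such that $\tau(\cdot\,|\,x)=\sum_q\omega_q(x)\nu_q$. Moreover, all entries of the \emph{cell matrices}
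\[
M_a(q,q')=\int_{A_a}\omega_{q'}\,\mathrm d\nu_q,\qquad a\in[n],\quad q,q'\in[m],
\]
are positive.
\end{assumption}

The transfer operator of such a system has rank at most $m$. The matrix $\sum_aM_a$ is stochastic. Let $\pi$ be its stationary row vector. The stationary probability of an output word $w=w_1\cdots w_k$ is
\[
p(w)=\pi M_w\mathbf 1,\qquad M_w=M_{w_1}\cdots M_{w_k}.
\]
We therefore identify a system with the tuple $M=(M_1,\dots,M_n)$. Let $\cM$ be the set of tuples of positive $m\times m$ matrices with stochastic sum. Each of them arises from a system on $E=[n]\times[m]$: take $\nu_q(a,q')=M_a(q,q')$, and let $\omega_q$ be the indicator of $[n]\times\{q\}$. The set $\cM$ is a convex open subset of an affine space, and \emph{almost every} refers to Lebesgue measure on this space.

\begin{definition}[Monotone system]
A system is \emph{monotone} if all $2\times2$ minors of all its cell matrices are positive. The set of monotone systems is denoted by $\cM_+$.
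\end{definition}

The set $\cM_+$ is open in $\cM$. For an example on $E=\mathbb R$, take Gaussian $\nu_q$ with a common variance and increasing means, and weights $\omega_q(x)$ proportional to $\exp(\alpha_qx)$ with increasing $\alpha_q$. By the Cauchy--Binet formula, every partition into cells of positive measure gives a monotone system.

\begin{example}[Binary system]\label{ex:bin}
Label two cells and two components by $\pm1$. For $\rho,b\in(0,1)$, let
\[
M_a(z,z')=\frac{1+abz}{2}\cdot\frac{1+\rho zz'}{2}.
\]
This is a symmetric two-state chain with eigenvalues $1$ and $\rho$, read by a noisy sensor. We put $\beta=1-b^2$. The system is monotone because $\det M_a=\rho\beta/4$. $\hfill\blacksquare$
\end{example}

\subsection{Problem statement}

The $\ell$-memory abstraction of \cite{Banse} is the stochastic matrix that acts on functions $f:[n]^\ell\to\mathbb C$ by
\begin{equation}\label{eq:P}
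(\bP_\ell f)(w)=\sum_{a=1}^n\frac{p(wa)}{p(w)}\,f(w_2\cdots w_\ell a).
\end{equation}
For $s>0$, let $\cN_\ell(s)$ be the number of its eigenvalues of modulus greater than $s$.

\begin{problem}\label{prob}
For a fixed system and a fixed $s>0$, determine the growth of $\cN_\ell(s)$ as $\ell\to\infty$, and locate the eigenvalues responsible for it.
\end{problem}

The system has at most $m$ nonzero eigenvalues, so any growth is due to spurious ones.

\paragraph{Approach}
We expand functions of a word in powers of the corrections that its old letters make to the prediction. There are about $\ell^j/j!$ monomials of degree $j$, and each decays at a rate of at most $r_j$. This gives upper bounds. It does not give lower bounds, since the leading part of the expansion is nilpotent in every positive degree. For these we use that the logarithm of the product of the top eigenvalues is plurisubharmonic in the parameters. If it reaches its upper bound somewhere, even at complex parameters, then it nearly does so almost everywhere.

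\section{Preliminaries}\label{sec:prelim}

\subsection{Products of positive matrices}

For a nonempty word $w$, positivity implies that all entries of $M_w$ are comparable to $p(w)$ and to $\sigma_1(M_w)$. Hence $\sigma_1(M_{vw})\asymp\sigma_1(M_v)\sigma_1(M_w)$. Also, $\sigma_1(M_w)\sigma_2(M_w)=\|\Lambda^2M_w\|$ is submultiplicative. By Fekete's lemma, the limits
\begin{equation}\label{eq:radii}
r_j=\lim_{k\to\infty}\Bigg(\sum_{|w|=k}p(w)\bigg(\frac{\sigma_2(M_w)}{\sigma_1(M_w)}\bigg)^{j}\Bigg)^{1/k},\qquad j=0,1,2,\dots,
\end{equation}
exist, and $r_0=1$.

Birkhoff's theorem \cite{Birkhoff} states that a positive matrix strictly contracts Hilbert's projective metric. It gives $\sigma_2(M_w)/\sigma_1(M_w)\le C\theta^{|w|}$ for some $\theta<1$, so $r_{j+1}\le\theta r_j$. For a monotone system, $\|\Lambda^2M_w\|\ge c^{|w|}$, so every $r_j$ is positive. In Example~\ref{ex:bin},
\begin{equation}\label{eq:binradii}
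r_j=\Big(\frac{\rho\beta}{4}\Big)^j\lim_{k\to\infty}\Big(\sum_{|w|=k}p(w)^{1-2j}\Big)^{1/k}\ \ge\ (\rho\beta)^j,
\end{equation}
where the inequality follows from convexity.

\subsection{Filters}

We need a description of $\bP_\ell$ that makes sense for complex parameters.

\begin{definition}[Filter]\label{def:filter}
Fix a norm $|\cdot|$ on $\mathbb C^d$, a bounded convex open set $\Omega\subset\mathbb C^d$, a convex compact set $\Omega_0\subset\Omega$, and $\theta\in(0,1)$. A \emph{filter} consists of a point $\xi_0\in\Omega_0$, bounded holomorphic functions $g_a:\Omega\to\mathbb C$, and holomorphic maps $F_a:\Omega\to\Omega_0$ with $\|\mathrm DF_a\|\le\theta$, for $a\in[n]$. We set $\xi(\emptyset)=\xi_0$, $\xi(wa)=F_a(\xi(w))$, and
\[
(\bP_\ell f)(w)=\sum_ag_a(\xi(w))\,f(w_2\cdots w_\ell a).
\]
In a \emph{holomorphic family} of filters, the norm, $\Omega$, $\Omega_0$, $\theta$ and the bound on $g_a$ are fixed, while $\xi_0$, $g_a$ and $F_a$ depend holomorphically on a parameter.
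\end{definition}

A system defines a filter with $d=m-1$. For $\xi\in\mathbb R^d$, let $\pi(\xi)$ be the probability vector with $\log(\pi_{q+1}/\pi_q)=\xi_q$. Put
\[
g_a(\xi)=\pi(\xi)M_a\mathbf 1,\qquad \pi(F_a(\xi))=\frac{\pi(\xi)M_a}{g_a(\xi)},\qquad\pi(\xi_0)=\pi .
\]
Then $g_a(\xi(w))=p(wa)/p(w)$, as in \eqref{eq:P}. In these coordinates, Hilbert's metric is given by the norm $\max_{q\le q'}|\xi_q+\dots+\xi_{q'}|$, which we also use on $\mathbb C^d$. A real matrix has the same operator norm on $\mathbb R^d$ and on $\mathbb C^d$. The maps $F_a$ are strict contractions of $\mathbb R^d$ with bounded range. Take a real ball containing these ranges and $\xi_0$, and let $\Omega$ be its open complex neighbourhood of a small radius. By continuity, Definition~\ref{def:filter} holds for the system and for all nearby complex tuples with $\sum_aM_a\mathbf 1=\mathbf 1$. Thus each $M\in\cM$ is the centre of a complex ball that carries a holomorphic family of filters.

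For Example~\ref{ex:bin}, it is more convenient to use the conditional mean of the next output as the coordinate. This gives the \emph{binary filter}
\begin{equation}\label{eq:binfilter}
\xi_0=0,\qquad g_a(\xi)=\frac{1+a\xi}{2},\qquad F_a(\xi)=\rho\,\frac{\xi+a(1-\beta)}{1+a\xi},\qquad F_a'(\xi)=\frac{\rho\beta}{(1+a\xi)^2}.
\end{equation}
It is a holomorphic family on $|\rho|<1/32$, $|\beta|<2$, with $\Omega=\{|\xi|<1/2\}$, $\Omega_0=\{|\xi|\le1/4\}$ and $\theta=1/4$.

\section{Transfer operators of higher degree}\label{sec:operators}

\subsection{Regular filters}

Let $\Sigma$ be the set of left-infinite sequences of letters. By contraction, $\xi(y)$ is defined for $y\in\Sigma$ as a limit over suffixes. Put $\vartheta=\sqrt\theta$. For a function $f$ on $\Sigma$ with values in a normed space, let
\[
\|f\|_{\cH}=\|f\|_\infty+\sup_{k\ge0}\vartheta^{-k}\operatorname{var}_kf,
\]
where $\operatorname{var}_kf$ is the supremum of $\|f(y)-f(y')\|$ over sequences that share their last $k$ letters. Let $\cH^i$ be the Banach space of functions of finite norm with values in the $i$-linear forms on $\mathbb C^d$. The \emph{transfer operator of degree $i$} acts on $\cH^i$ by
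\begin{equation}\label{eq:L}
(\cL_if)(y)[v_1,\dots,v_i]=\sum_ag_a(\xi(y))\,f(ya)\big[\mathrm DF_a(\xi(y))v_1,\dots,\mathrm DF_a(\xi(y))v_i\big].
\end{equation}
It satisfies $\|\cL_i\|\le C\vartheta^i$, with $C$ independent of $i$.

\begin{definition}[Regular filter]
Let $j\geq1$. A filter is \emph{$j$-regular}, with \emph{dominant eigenvalue} $r\ne0$, if $r$ is an isolated eigenvalue of $\cL_j$ of algebraic multiplicity one, the rest of the spectrum of $\cL_j$ lies in $\{|\lambda|<|r|\}$, and $\spr\cL_i<|r|$ for all $i>j$.
\end{definition}

In a holomorphic family, the operators $\cL_i$ depend holomorphically on the parameter. Hence $j$-regularity is an open condition, and $r$ is holomorphic where it holds.

\begin{proposition}\label{prop:radii}
For every system in $\cM$ and every $i\geq0$, $\spr\cL_i\le r_i$. The filter of a monotone system is $j$-regular for every $j\ge1$, with dominant eigenvalue $r_j$.
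\end{proposition}

\subsection{Upper estimate}

\begin{proposition}\label{prop:det}
Consider a filter.
\begin{enumerate}[(a)]
\item If $j\ge0$ and $\spr\cL_i<s$ for all $i>j$, then $\cN_\ell(s)=O(\ell^j)$.
\item Suppose that the filter is $j$-regular, with dominant eigenvalue $r$. There are $s_0\in(0,|r|)$, $\alpha>0$, $C$ and $\ell_0$ with the following property. For $\ell\ge\ell_0$, there is a function $\Phi_\ell$, holomorphic on $\{|\lambda|\ge s_0\}\cup\{\infty\}$ and equal to $1$ at $\infty$, whose zeros include the eigenvalues of $\bP_\ell$ in this region with their multiplicities, and such that
\begin{equation}\label{eq:det}
\log|\Phi_\ell(\lambda)|\le\frac{\ell^j}{j!}\Big(\log^+\Big|\frac r\lambda\Big|+C\ell^{-\alpha}\Big).
\end{equation}
The exponent $\alpha$ depends only on $n$ and $\theta$. In a holomorphic family, $s_0$, $C$ and $\ell_0$ can be chosen locally uniformly.
\end{enumerate}
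\end{proposition}

\subsection{Lower estimate}

The next proposition holds for each memory without an error term.

\begin{proposition}\label{prop:arith}
Consider the binary filter \eqref{eq:binfilter}. Let $0<\rho_0<1/32$, $1\le j\le\ell$ and $D=\sum_{i\le j}\binom\ell i$. The mean of
\[
\frac1D\log\spr(\Lambda^D\bP_\ell)
\]
over the torus $\{|\rho|=\rho_0,\ |\beta|=1\}$ is at least $j\log\rho_0$. The same holds for the restriction of $\bP_\ell$ to the even functions, those with $f(-w)=f(w)$, when $j=2$ and $D=1+\binom\ell2$.
\end{proposition}

\section{Counting the eigenvalues}\label{sec:main}

We can now answer Problem~\ref{prob}. The numbers $n\geq2$ of cells and $m\ge2$ of components are arbitrary.

\begin{theorem}[Polynomial bound]\label{thm:upper}
For every system satisfying Assumption~\ref{ass:mix}, every $j\ge0$ and every $s>r_{j+1}$,
\[
\cN_\ell(s)=O(\ell^j).
\]
\end{theorem}

Since $r_j\to0$, only polynomially many of the $n^\ell$ eigenvalues lie outside any fixed disc around zero.

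\begin{theorem}[Weyl law]\label{thm:weyl}
For almost every $M\in\cM_+$, the following holds for all $j\ge1$. There is $s_j<r_j$ such that, for every $s\in(s_j,r_j)$, the measures
\begin{equation}\label{eq:weyl}
\frac{j!}{\ell^j}\sum_{\substack{\lambda\text{ eigenvalue of }\bP_\ell\\|\lambda|>s}}\delta_\lambda
\end{equation}
converge weakly, as $\ell\to\infty$, to the uniform probability measure on the circle $|\lambda|=r_j$. In particular,
\[
\cN_\ell(s)\asymp\ell^j\qquad\text{whenever }r_{j+1}<s<r_j.
\]
The same conclusions hold for Example~\ref{ex:bin}, for almost every $(\rho,b)\in(0,1)^2$.
\end{theorem}

A weaker lower bound needs no monotonicity.

\begin{corollary}\label{cor:all}
For almost every $M\in\cM$ and every $j\ge1$, there is $s>0$ with $\limsup_{\ell\to\infty}\cN_\ell(s)/\ell^j>0$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:weyl} does have exceptions. Take a monotone system with $M_1=\dots=M_n$. All its radii are positive. But its outputs are independent, so the only nonzero eigenvalue of $\bP_\ell$ is the simple eigenvalue $1$. $\hfill\blacksquare$
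\end{remark}

\section{A reversible example}\label{sec:example}

Spurious modes need not decay faster than the true ones. Consider the chain on the eight states $(u,z,v)\in\{0,1\}\times\{\pm1\}^2$ with transition probabilities
\begin{equation}\label{eq:rev}
\tau(u',z',v'\,|\,u,z,v)=\big(1+\rho zz'(-1)^{uu'}\big)\,\frac{1+bz'v'}{8},
\end{equation}
and with output $(u,v)$, which defines four cells. The first factor is symmetric, so the chain is reversible with invariant law $(1+bzv)/8$. Its transition operator has rank three. It fixes the constants, and acts on the functions $z\,h(u)$ through the matrix $\frac\rho2\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Its nonzero eigenvalues are therefore $1$ and $\pm\rho/\sqrt2$.

\begin{corollary}\label{cor:rev}
For almost every $(\rho,b)\in(0,1)^2$ and every $s\in(0,\rho^2(1-b^2)^2)$, the abstractions of \eqref{eq:rev} satisfy
\[
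\cN_\ell(s)\ge\big(\tfrac12-o(1)\big)\ell^2 .
\]
\end{corollary}

Taking $\rho$ close to $1$ and $b$ close to $0$ makes $s$ as close to $1$ as desired, while the true nontrivial eigenvalues stay below $1/\sqrt2$ in modulus. The variational principle then fails for every sufficiently large memory.

\begin{remark}
Theorem~2 of \cite{Banse} assumes a spectral condition on the lifted transfer operator, and bounds the error by powers of its second eigenvalue. Lifting a finite chain preserves the traces of its powers, and hence its nonzero eigenvalues. Corollary~\ref{cor:rev} thus shows that reversibility and positivity of the original chain are not enough for that bound. $\hfill\blacksquare$
\end{remark}

\section{Conclusions and further work}\label{sec:conclusion}

For positive mixture systems, memory creates only polynomially many eigenvalues above any fixed threshold. For almost every monotone system, the degree of this growth rises by one at each radius $r_j$, where a uniform ring of about $\ell^j/j!$ eigenvalues appears.

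The results have three limitations. First, the proof does not describe the exceptional set, so it does not certify the Weyl law at a prescribed parameter. Second, we obtain the constant in $\cN_\ell(s)\asymp\ell^j$ only for $s$ close to $r_j$. Other eigenvalues of $\cL_j$ may add rings between $r_{j+1}$ and $r_j$. Third, kernels of infinite rank, such as the linear Gaussian example of \cite{Banse}, are not covered. It would also be useful to know how much data is needed before the rings can be seen in an estimated matrix.

\appendix
\section{Proofs}\label{sec:proofs}

We use three classical results.
\begin{itemize}
\item \emph{Ruelle--Perron--Frobenius theorem} \cite[Theorem~2.2]{PP}. On the H\"older functions over a finite alphabet, an operator $\cL f(y)=\sum_aW(ya)f(ya)$ with a strictly positive H\"older weight satisfies $\|\cL^k-r^k\Pi\|=O(s^k)$, where $0<s<r$ and $\Pi$ is a rank-one projection with $\Pi1>0$.
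\item \emph{Weinstein--Aronszajn formula} \cite[Section~IV.6]{Kato}. Suppose that $B$ has finite rank and $\spr A<s$. In $|\lambda|\ge s$, the spectrum of $A+B$ consists of the zeros of $\det(1-B(\lambda-A)^{-1})$, and their orders are the algebraic multiplicities.
\item \emph{Vesentini's theorem} \cite{Vesentini}. The logarithm of the spectral radius of a holomorphic matrix function on a domain is plurisubharmonic, or identically $-\infty$.
\end{itemize}
We also need two lemmas.

\begin{lemma}\label{lem:det}
For finite-rank operators $X,X'$ on a Banach space,
\[
|\det(1-X-X')|\le(1+2\|X\|)^{\rank X}(1+2\|X'\|)^{\rank X'}.
\]
Moreover, $\det(1-tX-X')$ is a polynomial in $t$ of degree at most $\rank X$.
\end{lemma}

\begin{proof}
By the identity $\det(1-UV)=\det(1-VU)$, the latter determinant equals that of
\[
(f,f')\mapsto\big(f-tX(f+f'),\ f'-X'(f+f')\big)
\]
on $\operatorname{ran}X\oplus\operatorname{ran}X'$. This gives the degree. For $t=1$, divide the two components by $1+2\|X\|$ and $1+2\|X'\|$. The resulting map has norm at most $1$ for the maximum norm, so its determinant has modulus at most $1$.
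\end{proof}

\begin{lemma}\label{lem:cartan}
Let $v_\ell$ be plurisubharmonic functions on a domain $\mathcal D\subset\mathbb C^\kappa$, locally uniformly bounded above. Suppose that $\inf_\ell\sup_{\mathcal K}v_\ell>-\infty$ for some compact $\mathcal K\subset\mathcal D$. Then each point of $\mathcal D\cap\mathbb R^\kappa$ has a real neighbourhood $U$ such that
\[
\operatorname{Leb}\{x\in U:v_\ell(x)<-t\}\le C\exp(-ct^{1/\kappa})\qquad\text{for all $\ell$ and all $t\ge1$}.
\]
\end{lemma}

\begin{proof}
Translate, rescale and subtract a constant, so that the point is $0$ and $v_\ell\le0$ on the polydisc of radius $4$. A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\mathrm{loc}}$ \cite[Theorem~3.2.12]{Hormander}. The hypothesis excludes the first alternative for every subsequence. So there are $H\geq1$ and points $z^\ell$ in the unit polydisc with $v_\ell(z^\ell)\ge-H$.

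We use Cartan's estimate \cite[Lecture~11]{Levin} in the following form. If $v\le0$ is subharmonic on $|z|<4$ and $v(z_0)\ge-H$ for some $|z_0|\le1$, then $v\ge-Ht$ on $[-1,1]$ outside a set of length $C\exp(-ct)$, with absolute constants. Use it to replace the coordinates of $z^\ell$ by real ones, one at a time. By Fubini's theorem, $v_\ell\ge-Ht^\kappa$ on $[-1,1]^\kappa$ outside a set of measure $C\exp(-ct)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radii}}

The power $\cL_i^k$ is given by \eqref{eq:L} with letters replaced by words $w$ of length $k$. Here $g_w(\xi)=\pi(\xi)M_w\mathbf 1$, and $F_w$ is the map induced by $M_w$. Write $\pi_q$ for $\pi(\xi)_q$. Differentiation gives
\begin{equation}\label{eq:jac}
\frac{\partial(F_w)_{h'}}{\partial\xi_h}
=\sum_{q\le h<q'}\pi_q\pi_{q'}\,
\frac{M_w(q,h')M_w(q',h'+1)-M_w(q,h'+1)M_w(q',h')}{(\pi(\xi)M_w)_{h'}\,(\pi(\xi)M_w)_{h'+1}}.
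\end{equation}
The minors are at most $\sigma_1\sigma_2$ in modulus, and the denominators are comparable to $\sigma_1^2$, where the singular values are those of $M_w$. Thus, on a real ball, $\mathrm DF_w$ and its derivative are $O(\sigma_2/\sigma_1)$, while $g_w$ and its derivative are $O(p(w))$. It follows that
\[
\|\cL_i^k\|\le C_i\sum_{|w|=k}p(w)(\sigma_2/\sigma_1)^i,
\]
so $\spr\cL_i\le r_i$.

Now let the system be monotone. The matrix $\Lambda^2M_w$ is a product of positive matrices, so all its entries are comparable to $\sigma_1\sigma_2$. By \eqref{eq:jac}, all entries of $\mathrm DF_w$ are positive and comparable to $\sigma_2/\sigma_1$.

An element of $\cH^j$ has coordinates $f_{\mathbf h}(y)$, with $\mathbf h\in[d]^j$. Regard it as a scalar function of sequences over the alphabet $[n]\times[d]^j$, which depends only on the sequence $y$ of first components and on the most recent second component $\mathbf h$. Then $\cL_j$ is the restriction of a scalar operator with a strictly positive H\"older weight to a closed invariant subspace containing the constants. By the Ruelle--Perron--Frobenius theorem, it has a simple dominant eigenvalue and a spectral gap. This eigenvalue is the growth rate of $\cL_j^k1$, which is $r_j$. Finally, $\spr\cL_i\le r_i<r_j$ for $i>j$. $\hfill\square$

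\subsection{Proof of Proposition~\ref{prop:det}}

Let $L<\ell$ be a large integer, to be chosen below, and put $\eps=\vartheta^{L/2}$. The constants in this proof do not depend on $L$. Let $\xi_k(y)$ be the value of $\xi$ on the last $k$ letters of $y$. Then $|\xi_k-\xi|\le C\theta^k$ and $\operatorname{var}_k\xi_L\le C\theta^k$. So for a Lipschitz function $G$ on $\Omega_0$,
\begin{equation}\label{eq:holder}
\|G\circ\xi_L\|_{\cH}\le\|G\|_\infty+C\operatorname{Lip}(G),\qquad
\|G\circ\xi_L-G\circ\xi\|_{\cH}\le C\eps^2\operatorname{Lip}(G).
\end{equation}

\textbf{Step 1: an operator that contains $\bP_\ell$.}
Let $I=[\ell-L]$ and $\mathbb B=\{\eta\in(\mathbb C^d)^I:\sum_{x\in I}|\eta_x|<1\}$. Let $\cB$ be the Banach space of functions $f(y,\eta)$ that depend only on the last $L$ letters of $y$, are holomorphic in $\eta\in\mathbb B$, and have finite norm $\sup_\eta\|f(\cdot,\eta)\|_{\cH}$. Set
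\[
\zeta_{-1}=\xi_{L-1}(y),\qquad \zeta_x=\xi_L(y)+\eps(\eta_1+\dots+\eta_x)\quad(0\le x\le\ell-L),
\]
and define
\[
\Psi_a(y,\eta)_x=\frac{F_a(\zeta_{x-1})-F_a(\zeta_{x-2})}{\eps}\quad(x\in I),\qquad
(K_af)(y,\eta)=g_a(\zeta_{\ell-L})\,f\big(ya,\Psi_a(y,\eta)\big).
\]
Step 2 shows that the $K_a$ are bounded operators on $\cB$. Let $K=\sum_aK_a$.

The point $\eta(y)$ with coordinates $\eps^{-1}(\xi_{L+x}(y)-\xi_{L+x-1}(y))$ lies in $\mathbb B$ for large $L$. At this point, $\zeta_x=\xi_{L+x}(y)$ and $\Psi_a(y,\eta(y))=\eta(ya)$. Hence the evaluation $(\mathsf Ef)(y)=f(y,\eta(y))$, which is a function of the last $\ell$ letters, satisfies $\mathsf EK=\bP_\ell\mathsf E$. Moreover, for any $h:[n]^\ell\to\mathbb C$,
\[
\bP_\ell^{\,\ell}h=\sum_{|w|=\ell}h(w)\,\mathsf EK_{w_1}\cdots K_{w_\ell}1 .
\]
So the range of $\mathsf E$ contains every generalized eigenspace of $\bP_\ell$ with a nonzero eigenvalue. Since $\mathsf E$ intertwines the Riesz projections, a nonzero eigenvalue of $\bP_\ell$ in a region where $K$ has discrete spectrum is an eigenvalue of $K$ of at least the same multiplicity.

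\textbf{Step 2: linearization.}
Let $\Psi_a^0(y,\eta)_x=\mathrm DF_a(\xi_L(y))\eta_{x-1}$, with $\eta_0=0$, and let
\[
(K_0f)(y,\eta)=\sum_ag_a(\xi_L(y))\,f\big(ya,\Psi_a^0(y,\eta)\big).
\]
For $x\ge1$, the coordinate $x+1$ of $\Psi_a-\Psi_a^0$ is
\[
\int_0^1\big(\mathrm DF_a(\zeta_{x-1}+t\eps\eta_x)-\mathrm DF_a(\zeta_0)\big)\eta_x\,\mathrm dt .
\]
Its $\cH$-norm is at most $C\eps|\eta_x|$, by Cauchy's estimates and \eqref{eq:holder}. The first coordinate has $\cH$-norm at most $C\eps$, again by \eqref{eq:holder}. Summing over the coordinates gives $\|\Psi_a-\Psi_a^0\|_{\cH}\le C\eps$, uniformly in $\eta$. Likewise, $\|g_a(\zeta_{\ell-L})-g_a(\zeta_0)\|_{\cH}\le C\eps$.

For large $L$, both $\Psi_a$ and $\Psi_a^0$ take values in $\vartheta\mathbb B$, and their $\cH$-norms are bounded. On $\vartheta\mathbb B$, Cauchy's estimates bound the first two $\eta$-derivatives of $f$ in $\cH$-norm by $C\|f\|$, independently of the dimension. Integrating the derivative of $f$ along the segment from $\Psi_a^0$ to $\Psi_a$, we get
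\begin{equation}\label{eq:close}
\|K_a\|\le C,\qquad\|K-K_0\|\le C\eps .
\end{equation}

\textbf{Step 3: decomposition by degree.}
Let $Q_i$ be the projection onto the part that is homogeneous of degree $i$ in $\eta$. It has norm at most $1$ and commutes with $K_0$. For $f$ homogeneous of degree $i$, we have $f(ya,\Psi_a^0)=\vartheta^if(ya,\Psi_a^0/\vartheta)$, and $\Psi_a^0/\vartheta$ still takes values in $\vartheta\mathbb B$. Therefore $\|K_0Q_i\|\le C\vartheta^i$ with $C$ independent of $i$, and $K_0=\sum_iK_0Q_i$.

Such an $f$ can be written uniquely as
\[
f(y,\eta)=\sum_{\mathbf x\in I^i}f_{\mathbf x}(y)[\eta_{x_1},\dots,\eta_{x_i}],
\]
with a family $f_{\mathbf x}\in\cH^i$ that is invariant under simultaneous permutations of indices and arguments. By polarization, $\|f\|$ is equivalent to $\max_{\mathbf x}\|f_{\mathbf x}\|_{\cH}$, with constants that depend only on $i$. In these coordinates,
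\[
(K_0f)_{\mathbf x}=\cL_{i,L}\,f_{\mathbf x+\mathbf 1}.
\]
Here $\cL_{i,L}$ is \eqref{eq:L} with $\xi_L$ in place of $\xi$, and $f_{\mathbf x}=0$ outside $I^i$. By \eqref{eq:holder}, $\|\cL_{i,L}-\cL_i\|\le C_i\eps^2$.

In case (a), choose $s'<s_0<s$ with $s'>\spr\cL_i$ for all $i>j$. Put $R=0$ and $B=\sum_{i\le j}K_0Q_i$.

In case (b), choose $s'<s_0<|r|$ so that the open disc of radius $s'$ contains the spectra of all $\cL_i$ with $i>j$, and the spectrum of $\cL_j$ apart from $r$. Put $B=\sum_{i<j}K_0Q_i$. For large $L$, the operator $\cL_{j,L}$ has a simple eigenvalue $\tilde r=r+O(\eps^2)$. Its Riesz projection $\Pi$ has rank one and bounded norm. It commutes with permutations of the arguments and preserves functions of the last $L$ letters, because $\cL_{j,L}$ does. Define $R$ to be zero on $\ker Q_j$, and by $(Rf)_{\mathbf x}=\tilde r\,\Pi f_{\mathbf x+\mathbf 1}$ in degree $j$. Then $R$ is nilpotent. An invariant family is determined by its entries at nondecreasing $\mathbf x$, so
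\begin{equation}\label{eq:ranks}
\|R^k\|\le C|\tilde r|^k,\qquad\rank R\le\binom{\ell+j-1}{j},\qquad\rank B\le Cn^L\ell^{j-1}.
\end{equation}

In both cases $\|B\|\le C$, and $A_0=K_0-R-B$ satisfies $RA_0=0$ and $\|A_0^k\|\le Cs'^k$. For the last bound, the large degrees are handled by $\|K_0Q_i\|\le C\vartheta^i$. For each of the finitely many others, integrate the resolvent of $\cL_{i,L}$ over $|\lambda|=s'$, where it is bounded uniformly for large $L$.

\textbf{Step 4: the determinant.}
Let $A=K-R-B=A_0+(K-K_0)$. By \eqref{eq:close}, $\|(\lambda-A)^{-1}\|\le C$ for $|\lambda|\ge s_0$ once $L$ is large. Define
\[
\Phi_\ell(\lambda)=\det\big(1-(R+B)(\lambda-A)^{-1}\big).
\]
By Step 1 and the Weinstein--Aronszajn formula, its zeros include the eigenvalues of $\bP_\ell$ in $|\lambda|\ge s_0$.

In case (a), keep $L$ fixed. Then $\rank B=O(\ell^j)$, so $\log|\Phi_\ell|\le C\ell^j$ by Lemma~\ref{lem:det}. Jensen's formula on $|\lambda|\geq s_0$ gives $\cN_\ell(s)\log(s/s_0)\le C\ell^j$, as required.

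In case (b), take $L=\lfloor\frac12\log_n\ell\rfloor$ and fix $\lambda$. Since $RA_0=0$,
\[
R(\lambda-A)^{-1}=\lambda^{-1}R+Z,\qquad Z=\lambda^{-1}R(K-K_0)(\lambda-A)^{-1},
\]
where $\|Z\|\le C\eps$ and $\rank Z\le\rank R$. Consider the polynomial
\[
h(t)=\det\big(1-(tR+B)(\lambda-A)^{-1}\big)
\]
on the circle $|t|=t_0$, with $t_0=\min\{1,(1-\sqrt\eps)|\lambda/r|\}$. By nilpotence, the operator $1-tR/\lambda$ has determinant $1$. By \eqref{eq:ranks}, its inverse $V$ has norm at most $C/\sqrt\eps$. Hence $h(t)=\det(1-tVZ-VB(\lambda-A)^{-1})$, and Lemma~\ref{lem:det} gives
\[
\log|h(t)|\le C\sqrt\eps\,\rank R+C\log(1/\eps)\rank B\qquad(|t|=t_0).
\]
The degree of $h$ is at most $\rank R$. The maximum principle, applied to $t^{-\rank R}h(t)$ on $|t|\ge t_0$, therefore yields
\[
\log|\Phi_\ell(\lambda)|=\log|h(1)|\le\big(\log^+|r/\lambda|+C\sqrt\eps\big)\rank R+C\log(1/\eps)\rank B .
\]
Now $n^L\le\sqrt\ell$, and $\eps$ is comparable to a negative power of $\ell$ determined by $n$ and $\theta$. With \eqref{eq:ranks}, this proves \eqref{eq:det}. All constants depend only on $j$, on the data fixed in Definition~\ref{def:filter}, and on finitely many resolvent bounds. They are thus locally uniform in a holomorphic family. $\hfill\square$

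\subsection{Proof of Proposition~\ref{prop:arith}}

\textbf{Step 1: integrality.}
In this proof, $y_i\in\{\pm1\}$ is the $i$-th most recent letter. The monomials $y_S=\prod_{i\in S}y_i$, with $S\subset[\ell]$, form a basis of the functions of $\ell$ letters. Since $\sum_ag_a(\xi)=1$ and $\sum_aa\,g_a(\xi)=\xi$,
\begin{equation}\label{eq:walsh}
\bP_\ell\,y_S=\begin{cases}y_{S-1}&\text{if }1\notin S,\\ \xi_\ell\;y_{(S\setminus\{1\})-1}&\text{if }1\in S,\end{cases}
\qquad\xi_\ell=F_{y_1}\circ\dots\circ F_{y_\ell}(0).
\end{equation}
Expand in powers of $\rho$. Each intermediate value $\xi$ in this composition is divisible by $\rho$, so $1+y_i\xi$ is inverted by a geometric series. Therefore $\xi_\ell$ is a combination of the $y_S$ with coefficients in $\mathbb Z[\beta][[\rho]]$, and the matrix of $\bP_\ell$ has entries in this ring.

\textbf{Step 2: the filter is linear modulo $2$.}
Multiply the numerator and the denominator of $F_a$ by $1+a\xi$, and use $a^2=1$. This gives
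\[
F_a(\xi)\equiv\rho\,\frac{\beta\xi+a(1-\beta+\xi^2)}{1+\xi^2}\pmod2 .
\]
The square of a linear form $\sum_ic_iy_i$ is congruent to the scalar $\sum_ic_i^2$. By induction along the composition, $\xi_\ell$ is thus congruent to a linear form:
\[
\xi_\ell\equiv\sum_{i=1}^\ell c_iy_i,\qquad c_i=\rho^i\big((1-\beta)\beta^{i-1}+O(\rho)\big)\in\mathbb F_2[\beta][[\rho]].
\]

\textbf{Step 3: the spectrum modulo $2$.}
Work over an algebraic closure of $\mathbb F_2(\beta)((\rho))$, with the valuation that gives $\rho$ the value $1$. Let $\Gamma$ be the companion matrix that sends $y_i$ to $y_{i-1}$ for $i\ge2$, and $y_1$ to $\sum_ic_iy_i$. Its characteristic polynomial is $\lambda^\ell-\sum_ic_i\lambda^{\ell-i}$. Hence the characteristic polynomial of $\Gamma/\rho$ has coefficients of nonnegative valuation and a constant term of valuation $0$. So every eigenvalue of $\Gamma$ has valuation $1$.

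By \eqref{eq:walsh} and Step 2, the reduction of $\bP_\ell$ preserves each space $W_i=\operatorname{span}\{y_S:|S|\le i\}$. In characteristic $2$, the quotient $W_i/W_{i-1}$ is the $i$-th exterior power of the space of linear forms. Indeed, signs play no role, and a repeated variable lowers the degree. By \eqref{eq:walsh}, the map induced on this quotient is $\Lambda^i\Gamma$. Thus the reduction of $\bP_\ell$ has exactly $\binom\ell i$ eigenvalues of valuation $i$, for $0\le i\le\ell$.

It follows that the reduction of $\Lambda^D\bP_\ell$ has exactly one eigenvalue of least valuation, and this valuation is
\[
v=\sum_{i\le j}i\binom\ell i\le jD .
\]
So for every $k\ge1$, the reduction of $h_k=\tr(\Lambda^D\bP_\ell)^k$ has valuation exactly $kv$.

\textbf{Step 4: back to complex parameters.}
The function $h_k$ is holomorphic on $|\rho|<1/32$, $|\beta|<2$. By Steps 1 and 3, the first nonzero term of its Taylor series in $\rho$ is $\rho^{v'}q(\beta)$, where $v'\le kjD$ and $q$ is a nonzero polynomial with integer coefficients. By Jensen's formula, the mean of $\log|h_k|$ over $|\rho|=\rho_0$ is at least $v'\log\rho_0+\log|q(\beta)|$. The mean of $\log|q|$ over $|\beta|=1$ is nonnegative, because the leading coefficient of $q$ has modulus at least $1$. Since $\rho_0<1$, the mean of $\log|h_k|$ over the torus is at least $kjD\log\rho_0$.

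On the other hand, $|h_k|\le\binom{2^\ell}{D}\spr(\Lambda^D\bP_\ell)^k$. Take logarithms, divide by $kD$ and let $k\to\infty$ to obtain the first claim.

The function $\xi_\ell$ is odd, so the even functions form an invariant subspace. It is spanned by the $y_S$ with $|S|$ even. Step 3 applies to it with only the even values of $i$. For $D=1+\binom\ell2$, the least valuation is again attained once, and it is at most $2D$. Step 4 is unchanged. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

By Proposition~\ref{prop:radii}, $\spr\cL_i\le r_i\le r_{j+1}<s$ for all $i>j$. Apply Proposition~\ref{prop:det}(a). $\hfill\square$

\subsection{Proof of Theorem~\ref{thm:weyl}}

It suffices to treat a fixed $j$, since a countable union of null sets is null. Let $D=\sum_{i\le j}\binom\ell i$, so that $D\sim\ell^j/j!$. For a $j$-regular filter with dominant eigenvalue $r$, define
\[
u_\ell=\frac1D\log\spr(\Lambda^D\bP_\ell)-\log|r| .
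\]
Jensen's formula on $|\lambda|\ge|r|$, together with \eqref{eq:det}, bounds the sum of $\log^+|\lambda/r|$ over all eigenvalues by $C\ell^{j-\alpha}$. Hence
\begin{equation}\label{eq:uupper}
u_\ell\le C\ell^{-\alpha},
\end{equation}
locally uniformly in holomorphic families. Call the filter \emph{saturated} if $u_\ell\ge-\ell^{-\gamma}$ for some $\gamma>0$ and all large $\ell$. For a monotone system we have $r=r_j$, so saturation is a property of the system alone.

\textbf{Step 1: a saturated monotone system obeys the Weyl law.}
Let $\varrho=r_j/s_0>1$, with $s_0$ from Proposition~\ref{prop:det}(b). For $|z|\le\varrho$, put
\[
\phi_\ell(z)=\frac{j!}{\ell^j}\log|\Phi_\ell(r_j/z)| .
\]
Let $\mu_\ell$ give mass $j!/\ell^j$ to each zero of $\Phi_\ell(r_j/z)$ in this disc. Let $\mu_\ell'\le\mu_\ell$ be the part that comes from the eigenvalues of $\bP_\ell$. Since $\phi_\ell(0)=0$, the mean of $\phi_\ell$ over $|z|=t$ equals the left-hand side of
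\begin{equation}\label{eq:jensen}
\int\log^+\frac t{|z|}\,\mathrm d\mu_\ell\ \ge\ \int\log^+\frac t{|z|}\,\mathrm d\mu_\ell'\ \ge\ \max\Big\{0,\ \frac{j!\,D}{\ell^j}(\log t+u_\ell)\Big\}\ \ge\ \log^+t-o(1).
\end{equation}
The middle inequality keeps only the $D$ largest eigenvalues, and the last is uniform in $t\le\varrho$.

By \eqref{eq:det}, we also have $\phi_\ell(z)\le\log^+|z|+o(1)$ uniformly. Therefore $\phi_\ell\to\log^+|z|$ in $L^1$ of the disc. Taking Laplacians shows that $\mu_\ell$ converges vaguely on $|z|<\varrho$ to the uniform probability measure on the unit circle. For $t=\varrho$, both integrals in \eqref{eq:jensen} tend to $\log\varrho$. So $\mu_\ell-\mu_\ell'$ tends to zero on compact subsets of the open disc, and $\mu_\ell'$ has the same limit as $\mu_\ell$. This is the convergence of \eqref{eq:weyl}, with $s_j=s_0$. It gives $\cN_\ell(s)\ge(1-o(1))\ell^j/j!$ for every $s<r_j$. Theorem~\ref{thm:upper} supplies the upper bound for $s>r_{j+1}$.

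\textbf{Step 2: saturation spreads.}
Consider a holomorphic family of $j$-regular filters over a domain $\mathcal D\subset\mathbb C^\kappa$. Suppose that, for some compact $\mathcal K\subset\mathcal D$ and some $\gamma>0$,
\[
\sup_{\mathcal K}u_\ell\ge-\ell^{-\gamma}\qquad\text{for all large }\ell .
\]
This holds in particular if one member of the family is saturated. We claim that almost every point of $\mathcal D\cap\mathbb R^\kappa$ is saturated.

We may assume $\gamma\le\alpha$. Since $\log|r|$ is pluriharmonic, Vesentini's theorem shows that $v_\ell=\ell^\gamma u_\ell$ is plurisubharmonic. By \eqref{eq:uupper}, Lemma~\ref{lem:cartan} applies to $v_\ell$. With $t=\ell^{\gamma/2}$, it shows that the sets $\{u_\ell<-\ell^{-\gamma/2}\}$ have summable measures near each real point. The Borel--Cantelli lemma proves the claim.

\textbf{Step 3: binary systems with small $\rho$.}
For the binary filter, $\cL_i=(\rho\beta)^i\widehat{\cL}_i$, where
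\[
(\widehat{\cL}_if)(y)=\frac12\sum_{a=\pm1}(1+a\xi(y))^{1-2i}f(ya).
\]
Uniformly in $|\beta|<2$, we have $\|\xi\|_{\cH}\le C|\rho|$, and $\|\widehat{\cL}_i\|\le C^i$ for $i\geq1$. At $\rho=0$, the operator $\widehat{\cL}_j$ averages over the last letter, so it has the simple dominant eigenvalue $1$ and a spectral gap. Choose $\rho_0<1/64$ small enough, depending on $j$. On $\{|\rho|<2\rho_0,\ |\beta|<2\}$, this eigenvalue then continues to a holomorphic function $\hat r(\rho,\beta)$ that stays close to $1$. Moreover, the filter is $j$-regular on the domain
\[
\mathcal D=\{0<|\rho|<2\rho_0,\ 0<|\beta|<2\},\qquad\text{with }r=(\rho\beta)^j\hat r .
\]
Indeed, $\spr\cL_i\le(C|\rho\beta|)^i<|r|$ for all $i>j$.

The function $\log|\hat r|$ is harmonic in $\rho$ and vanishes at $\rho=0$. So the mean of $\log|r|$ over the torus $\mathcal K=\{|\rho|=\rho_0,\ |\beta|=1\}$ is exactly $j\log\rho_0$. By Proposition~\ref{prop:arith}, $u_\ell$ has nonnegative mean over $\mathcal K$. Hence $\sup_{\mathcal K}u_\ell\ge0$, and Step 2 applies.

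For real $\rho\in(0,2\rho_0)$ and $\beta\in(0,1)$, the eigenvalue $r$ is the growth rate of
\[
\cL_j^k1=(\rho\beta/4)^{jk}\sum_{|w|=k}g_w^{1-2j}.
\]
Since $g_w\asymp p(w)$, formula \eqref{eq:binradii} gives $r=r_j$. We conclude that almost every binary system with $\rho<2\rho_0$ is saturated.

\textbf{Step 4: connected families of monotone systems.}
Consider a real-analytic family of monotone systems over a connected open set $U\subset\mathbb R^\kappa$, and suppose that one member is saturated. By Proposition~\ref{prop:radii}, each point of $U$ is the centre of a complex ball that carries a holomorphic family of $j$-regular filters. By Step 2, if one real point of this ball is saturated, then almost all are. So the set of points of $U$ near which almost every parameter is saturated is nonempty, open, and closed in $U$. Thus almost every member of the family is saturated. With Steps 1 and 3, this proves the theorem for Example~\ref{ex:bin}.

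The set $\cM_+$ is connected. Indeed, positivity of the $2\times2$ minors is a system of linear inequalities in the logarithms of the entries, so it defines a convex set of unnormalized tuples. Dividing row $q$ of every $M_a$ by $(\sum_aM_a\mathbf 1)_q$ maps this set continuously onto $\cM_+$. It remains to find one saturated point in $\cM_+$.

\textbf{Step 5: more cells and more components.}
Take a saturated binary system, with cell matrices $M_{\pm1}$. Choose a surjection $a\mapsto\bar a$ from $[n]$ to $\{\pm1\}$. Put $\bar q=-1$ for $q=1$, and $\bar q=1$ for $2\le q\le m$. Let $n_{\pm1}$ and $m_{\pm1}$ be the sizes of the fibres of these two maps, and define $M^*\in\cM$ by
\[
M_a^*(q,q')=\frac{M_{\bar a}(\bar q,\bar q')}{n_{\bar a}\,m_{\bar q'}} .
\]
Its word probabilities are $p(\bar w)/\prod_in_{\bar w_i}$. The top two singular values of $M_w^*$ are comparable to those of $M_{\bar w}/\prod_in_{\bar w_i}$. So $M^*$ has the same radii as the binary system. Its abstraction acts on functions of $\bar w$ as the binary abstraction does, and thus has all the eigenvalues of the latter.

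By \eqref{eq:jac}, for $M^*$ the first row of $\mathrm DF_w$ is positive and comparable to $\sigma_2/\sigma_1$, while the other rows vanish. Hence $\cL_jf$ depends only on the coordinate $f_{(1,\dots,1)}$. On this coordinate, $\cL_j$ acts as a scalar operator with a strictly positive weight and growth rate $r_j$. So $\cL_j$ is block triangular with a zero second diagonal block, and the filter of $M^*$ is $j$-regular with dominant eigenvalue $r_j$. It is saturated, because its $u_\ell$ is at least that of the binary system.

By Step 2, almost every real tuple in a neighbourhood of $M^*$ is saturated. This neighbourhood meets the open set $\cM_+$. Indeed, the minors of $M_a^*$ are nonnegative, and they become positive if we multiply each entry by $\exp(tqq')$, for a small $t>0$, and normalize the rows. So $\cM_+$ contains a saturated point, and Steps 4 and 1 finish the proof. $\hfill\square$

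\subsection{Proof of Corollary~\ref{cor:all}}

Fix $j$, take $D$ as above, and let $v_\ell=D^{-1}\log\spr(\Lambda^D\bP_\ell)$. The complex balls of Section~\ref{sec:prelim} form a domain containing $\cM$. On it, the entries of $\bP_\ell$ are holomorphic, being given by the rational functions $p(wa)/p(w)$, and they are locally bounded uniformly in $\ell$. Each row has at most $n$ nonzero entries, so the $v_\ell$ are locally uniformly bounded above. At a saturated monotone system, $v_\ell\to\log r_j$. Lemma~\ref{lem:cartan} therefore applies for large $\ell$.

By Fatou's lemma, the set where $v_\ell\to-\infty$ has local measure at most $C\exp(-ct^{1/\kappa})$ for every $t$, so it is null. For any other system in $\cM$, there is $t>0$ such that $v_\ell>-t$ for infinitely many $\ell$. All eigenvalues have modulus at most $1$. For those $\ell$, at least $D/2$ of them must then have modulus greater than $\exp(-2t)$. $\hfill\square$

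\subsection{Proof of Corollary~\ref{cor:rev}}

Repeat Steps 1--4 of the proof of Theorem~\ref{thm:weyl} for the binary family, with $j=2$, with $D=1+\binom\ell2$, and with $\bP_\ell$ restricted to the even functions. This subspace is also invariant at complex parameters, by analytic continuation. The eigenvalues of the restriction are among those of $\bP_\ell$, so \eqref{eq:uupper} and Step 1 remain valid. Step 3 uses the second part of Proposition~\ref{prop:arith}. Thus, for almost every $(\rho,b)$ and every $s<r_2$, the restriction has at least $(1/2-o(1))\ell^2$ eigenvalues of modulus greater than $s$. By \eqref{eq:binradii}, $r_2\ge\rho^2(1-b^2)^2$.

It remains to find these eigenvalues in the abstraction $\widetilde{\bP}_\ell$ of \eqref{eq:rev}. For an output word $w=(u_i,v_i)_{i\le k}$, put
\[
\chi_i=\prod_{h<i}(-1)^{u_hu_{h+1}},\qquad\bar w=(\chi_iv_i)_{i\le k}.
\]
In the stationary chain, the $u_i$ are independent and uniform. Given their values, $(\chi_iz_i,\chi_iv_i)$ is distributed as the hidden state and the output of Example~\ref{ex:bin}. So $w$ has probability $2^{-k}p(\bar w)$, where $p$ refers to the binary system.

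Deleting the first letter of $w$ deletes the first letter of $\bar w$, up to a global change of sign. For even $f$, the injective map $(Jf)(w)=f(\bar w)$ therefore satisfies $\widetilde{\bP}_\ell Jf=J\bP_\ell f$. Hence every eigenvalue of the even restriction is an eigenvalue of $\widetilde{\bP}_\ell$, with at least the same multiplicity. $\hfill\square$

\end{document}
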